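# Effective Overlap and the Minimax Error of Policy Evaluation from a Single Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy evaluation under network interference usually rests on one draw of the treatment vector. Existing Lipschitz bounds count an exposure state as identified whenever it has positive logging probability, although a single draw misses most such states. We ask how accurately a policy value can be learned from that one draw. We allow independent logging, an arbitrary target policy and untruncated higher-order exposures. We show that the minimax error equals, up to $o(1)$, an optimal transport cost: the least expected distance from a target state to the nearest observed state, over all couplings of the target state with the logged assignment. No overlap or dependency-graph condition is needed. We require only that any $\log n$ units contribute a vanishing share of the matched units' exposure, and we show that $\log n$ cannot be lowered. The error is attained with nonnegative weights. The proof rests on a dimension-free theorem for decorrelating a discrete label from independent bits.

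## 1 Introduction

A platform that considers a new treatment policy would like to know its value before deploying it. When users influence one another, the evidence is typically one network, assigned once by a logging policy. Each unit reveals its response at one exposure level.

Standard estimators assume that the target exposures are reasonably likely and that each unit is dependent on few others (Aronow & Samii, 2017). When overlap fails, smoothness still yields bounds (Khan et al., 2024). Wang, Liu & Zhang (2026) carry these bounds to networks. They use a metric that combines exposures, covariates and graph distance, and they extrapolate from the states of positive propensity.

A single draw creates two difficulties for this approach. First, a state of positive propensity may be practically unobservable. Under Bernoulli logging every attainable state has positive propensity, so the bounds collapse to a point. Yet on a dense graph all observed exposures lie near the logging rate. Second, multi-hop neighborhoods can cover most of the graph. The effective sample size in dependency-graph arguments is then bounded, and those arguments give no guarantee.

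One could instead extrapolate only from the states actually observed, but this discards the benefit of randomization. This leaves a question: *how much overlap does one draw of a network really provide?*

We answer it with a formula. Let $\zeta$ be a random exposure state under the target policy and $D$ the logged assignment. Consider the expected distance from $\zeta$ to the nearest state observed under $D$. Extrapolation from the observed states computes this expectation with $\zeta$ and $D$ independent. The minimax error computes it under their *optimal coupling*. Our contributions are:

- We identify the minimax error over all estimators up to $o(1)$. This also gives a necessary and sufficient condition for consistency (Theorem 3.2).
- We prove that a small perturbation of independent bits makes them nearly uncorrelated with every function of a given label (Theorem 3.3).
- We give a semidefinite program whose interval is valid on every network and attains this error under our assumptions (Theorem 4.2).
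- We show that our condition on hubs is sharp (Theorem 4.3), and that on sparse networks the correct propensity threshold is $1/n$ (Proposition 5.1).

## 2 Model and Notation

There are $n\ge3$ units with covariates $X_i$, joined by a graph with distance $d_G$. Let $\mathcal N_s(i)$ be the set of units at distance $s$ from $i$, and let $w_s\ge0$ satisfy $\sum_{s\ge1}w_s=1$. As in Wang et al. (2026), an assignment $x\in\{0,1\}^n$ gives unit $i$ the exposure

$$T_i(x)=(x_i,E_i(x)),\qquad E_i(x)=\sum_j a_{ij}x_j,$$

where $a_{ij}=w_s/|\mathcal N_s(i)|$ for $j\in\mathcal N_s(i)$, $s\ge1$, and $a_{ij}=0$ otherwise. The case $w_1=1$ is called one-hop exposure.

A *state* is a pair $(i,t)$ with $t\in\{0,1\}\times[0,1]$, and we write $Z_i(x)=(i,T_i(x))$. The graph-augmented distance is

$$d_\lambda\big((i,t),(j,t')\big)=\|t-t'\|_1+\|X_i-X_j\|+\lambda\, d_G(i,j).$$

*Assumption 2.1 (Graph-augmented smoothness).* We observe $D$ and $Y_i=\mu(Z_i(D))+\xi_i$. The function $\mu$ belongs to the class $\mathcal F$ of $[-1,1]$-valued functions that are $L$-Lipschitz for $d_\lambda$. The noise $\xi$ is independent of $D$ and has any given law with mean zero and covariance at most $\sigma^2\mathrm{Id}$. Zero noise is allowed.

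*Assumption 2.2 (Independent logging).* Under the logging policy $\pi_b$, the $D_j$ are independent Bernoulli$(p_j)$ variables with $p_j\in\{0,1\}\cup[\kappa,1-\kappa]$.

The constants $L>0$, $\sigma\ge0$ and $\kappa\in(0,1/2]$ are fixed. Everything else may vary with $n$ unless stated otherwise.

The target policy $\pi_e$ is any law on $\{0,1\}^n$. Let $\nu$ be the law of $Z_U(D^e)$, where $U$ is a uniform unit independent of $D^e\sim\pi_e$. The policy value and the minimax error are

$$V(\mu)=\int\mu\,d\nu,\qquad R_n=\inf_{\widehat V}\sup_{\mu\in\mathcal F}\big(\mathbb E(\widehat V-V(\mu))^2\big)^{1/2}.$$

**Matchings and the transport cost.** To encode the bound $|\mu|\le1$, add a null unit $0$ with $Z_0(x)=\partial$ and $Y_0=\mu(\partial)=0$. For states $z,z'$, set

$$c(z,z')=\min\{Ld_\lambda(z,z'),2\},\qquad c(z,\partial)=1.$$

Then $c$ is a pseudometric, and $\mathcal F$ consists of the $1$-Lipschitz functions for $c$ that vanish at $\partial$. Put $b_{ij}=a_{ij}+\mathbf 1\{i=j\}$ and $b_{0j}=0$. Then

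$$c(Z_i(x),Z_i(x'))\le L\sum_j b_{ij}|x_j-x_j'|,\qquad \sum_jb_{ij}\le2.\tag{1}$$

A *matching* is a joint law of $(\zeta,I,D)$ with $\zeta\sim\nu$, $D\sim\pi_b$ and $I\in\{0,\dots,n\}$. The unit $I$ is the donor whose outcome stands in for the target state $\zeta$. The *cost* of the matching is $\mathbb E\,c(\zeta,Z_I(D))$, and $r_n$ denotes the minimum cost. The *hub share* of a matching is

$$h=\max_{|H|\le\lceil\log n\rceil}\ \sum_{j\in H}\mathbb E\,b_{Ij}.$$

*Assumption 2.3 (No dominant hubs).* There are matchings with cost $r_n+o(1)$ and hub share $o(1)$.

**Discussion of assumptions.** Assumption 2.2 permits units that are never treated, as in the experiments of Wang et al. (2026). Assumption 2.3 says that the $\log n$ most influential treatments account for little of a typical donor's exposure. It can often be checked without finding a matching.

**Proposition 2.4.** *Assumption 2.3 holds in each of the following cases.*

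1. *$L\lambda\ge1$ and $\max_j\sum_ia_{ij}=o(n/\log n)$.*
2. *$\lambda>0$ and $(w_s)$ are fixed, and for each fixed radius the largest graph ball has $o(n/\log n)$ units.*
3. *A transitive group of permutations preserves the graph, the distances $\|X_i-X_j\|$ and both policies.*

For one-hop exposure, the column condition in case 1 holds on every regular graph and on every graph of maximum degree $o(n/\log n)$.

## 3 Framework

**Three notions of overlap.** Let $\operatorname{gap}(z,x)=\min_{0\le i\le n}c(z,Z_i(x))$. Then

$$\mathbb E\min_{x\in\operatorname{supp}\pi_b}\operatorname{gap}(\zeta,x)\ \le\ r_n=\min_{\text{couplings}}\mathbb E\operatorname{gap}(\zeta,D)\ \le\ \mathbb E_{\nu\otimes\pi_b}\operatorname{gap}(\zeta,D).\tag{2}$$

The left side is the worst-case half-width of the McShane–Whitney bounds anchored at all states of positive propensity. The right side is the corresponding average half-width when only observed states serve as anchors. The middle term has a dual form.

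**Lemma 3.1** (Duality).
$$r_n=\max_{f\in\mathcal F}\Big\{V(f)-\mathbb E\max_{0\le i\le n}f(Z_i(D))\Big\}.$$

**The minimax error.** Our main result says that the middle term of (2) is the right one.

**Theorem 3.2.** *Under Assumptions 2.1–2.3,*
$$R_n=r_n+o(1).$$
*More precisely:*

1. *There are weights $\omega_i(D)\ge0$ with $\sum_{i=1}^n\omega_i(D)\le1$ such that $\sum_i\omega_i(D)Y_i$ has absolute bias at most $r_n+o(1)$ and variance $o(1)$, uniformly over $\mathcal F$.*
2. *There are nonnegative $f_n\in\mathcal F$ with $V(f_n)\ge r_n-o(1)$ that vanish at all $n$ observed states with probability $1-o(1)$.*

Under these assumptions, uniformly consistent evaluation is therefore possible exactly when $r_n\to0$. For each $\alpha\in(0,1/2)$, the shortest fixed-length interval with uniform coverage $1-\alpha$ also has half-length $r_n+o(1)$. Part 1 and Chebyshev's inequality give such an interval. Part 2 excludes shorter ones, because $f_n$ and $-f_n$ almost always produce identical data.

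**Decorrelating a matching.** Any matching suggests the weights $\omega_i(D)=\mathbb P(I=i\mid D)$, whose bias is at most the cost. The difficulty is the variance. The choice of donor may depend strongly on $D$, and no two exposures need be independent. The next result removes this dependence at little cost.

**Theorem 3.3** (Decorrelation). *For each $\varepsilon\in(0,1)$ there is an integer $K=K(\varepsilon,\kappa)$ with the following property. Let $D'$ be a vector of bits as in Assumption 2.2, of any finite length. Let $J$ be jointly distributed with $D'$ and take at most $N$ values, where $N\ge2$. From $D'$ and fresh randomness one can generate a vector $D$ with the same law as $D'$ such that:*

1. *$\mathbb P(D_j\ne D_j'\mid D')\le\varepsilon+y_j$ almost surely, for constants $y_j\in[0,1]$ with $\sum_jy_j\le K\log N$;*
2. *$\operatorname{Var}\big(\mathbb E[f(J)\mid D]\big)\le\varepsilon^2\,\mathbb Ef(J)^2$ for every function $f$.*

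Part 2 says that $J$ and $D$ have maximal correlation at most $\varepsilon$. Independent noise cannot achieve this: a majority vote, for example, survives it. Our perturbation is tailored to the label.

**A computable interval.** Let $[z]$ round the continuous exposure of $z$ down to a multiple of $1/n$, with $[\partial]=\partial$. The resulting grid has $N_0=2n(n+1)+1\le n^3$ points. Let $\bar\nu$ be the law of $[\zeta]$.

---

**Algorithm 1** Interval for $V$ from a single assignment

**Require:** data $(D,Y)$, a sampler for $\pi_b$, the law $\bar\nu$, the cost $c$, the noise bound $\sigma$ and a level $\alpha$.

1. Put $Q=N_0^3$. Draw $Q-1$ fresh assignments and insert $D$ at a uniform position $\ell^*$. Call the list $x^1,\dots,x^Q$.
2. For probability distributions $\gamma^\ell(z,i)$ on $\text{grid}\times\{0,\dots,n\}$, with marginals $\nu^\ell$ and $\omega^\ell$, define
$$B^\ell=\sum_{z,i}\gamma^\ell(z,i)\,c(z,Z_i(x^\ell)),\qquad \widehat C=\frac1Q\sum_\ell(\nu^\ell-\bar\nu)(\nu^\ell-\bar\nu)^\top,$$
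$$s_1^2=\min\{\operatorname{tr}\Lambda:\Lambda\text{ diagonal},\ \Lambda\succeq\widehat C\},\qquad s_2^2=\frac1Q\sum_\ell\sum_{i\ge1}(\omega_i^\ell)^2.$$
3. Without using $\ell^*$ or $Y$, choose the $\gamma^\ell$ to minimize $Q^{-1}\sum_\ell B^\ell+(s_1+\sigma s_2)/\sqrt\alpha$.
4. Output $\sum_i\omega_i^{\ell^*}Y_i\pm\big(B^{\ell^*}+L/n+(s_1+\sigma s_2)/\sqrt\alpha\big)$.

---

## 4 Theoretical Analysis

**Finite-sample upper and lower bounds.** Theorem 3.2 follows from bounds that hold on every network.

**Theorem 4.1.** *Suppose Assumptions 2.1–2.2 hold. Take any matching, with cost $r_n+\Delta$ and hub share $h$. For $\varepsilon\in(0,1)$ and $K$ as in Theorem 3.3, put*
$$u=L(n^{-1}+2\varepsilon+6Kh),\qquad\delta=\varepsilon+\sqrt{2u}.$$

1. *There are weights $\omega_i(D)\ge0$ with $\sum_{i=0}^n\omega_i(D)=1$, and numbers $\bar V(\mu)$, such that for all $\mu\in\mathcal F$,*
$$|\bar V(\mu)-V(\mu)|\le r_n+\Delta+\frac Ln,\qquad\Big\|\sum_i\omega_i(D)Y_i-\bar V(\mu)\Big\|_{L^2}\le\delta+\sigma\sqrt{h+\varepsilon^2}.$$
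2. *For each $s>0$ there is a nonnegative $f\in\mathcal F$ with $V(f)\ge r_n-s$ and*
$$\mathbb P\big(f(Z_i(D))\ne0\text{ for some }i\big)\le(\Delta+L/n+\delta)/s.$$

Neighborhood sizes and propensities of exposure states do not appear in the remainder terms.

**Validity and optimality of the interval.**

**Theorem 4.2.** *Step 3 of Algorithm 1 is a semidefinite program of size polynomial in $n$. Under Assumption 2.1, the interval has coverage at least $1-\alpha$ for every network and every logging policy. Under Assumptions 2.1–2.3 and for fixed $\alpha$, its expected half-length is at most $r_n+o(1)$.*

**Sharpness of the hub condition.** Let $G_{m,k}$ have $m$ hubs and, for each $k$-set of hubs, one follower adjacent to exactly that set. Thus $n=m+\binom mk$. Use one-hop exposure, no covariates, $L=1$, $\lambda=2$ and $p_j=1/2$. Let the target policy treat everyone.

**Theorem 4.3.** *Let $m\to\infty$ with $2\le k\le m/4$. On $G_{m,k}$ there are matchings with cost $o(1)$ and $\max_j\mathbb E\,b_{Ij}\le1/m$. In particular, $r_n\to0$. However,*
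$$R_n\to0\iff k/m\to0.$$

For $k=\lfloor m/4\rfloor$ we have $m\asymp\log n$. Every set of $o(\log n)$ units then has vanishing share, yet $R_n-r_n$ does not tend to zero. So Theorem 3.2 becomes false if $\log n$ in the hub share is replaced by any sequence that is $o(\log n)$.

For $\sqrt m\ll k\ll m$, almost every pair of followers shares a hub. The dependency graph is then nearly complete, but the policy value is still consistently estimable.

## 5 Examples

**Sparse networks.** On sparse networks, McShane–Whitney extrapolation gives the right answer once the overlap set is corrected. Define

$$O_\varepsilon=\{\partial\}\cup\big\{(i,t):\mathbb P(\|T_i(D)-t\|_1\le\varepsilon)\ge1/n\big\},\qquad\varrho_n(\varepsilon)=\mathbb E\min_{z\in O_\varepsilon}c(\zeta,z).$$

**Proposition 5.1.** *Suppose Assumptions 2.1–2.2 hold, $\lambda>0$ and $(w_s)$ are fixed, and the maximum degree is $n^{o(1)}$. For each fixed $\varepsilon\in(0,1)$,*
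$$\varrho_n(\varepsilon)-o(1)\le R_n\le\varrho_n(\varepsilon)+(1+4L)\varepsilon+o(1).$$

**Regular networks.** Write $\mathrm{KL}$ for the divergence between Bernoulli laws.

**Corollary 5.2.** *Consider any $k$-regular graphs with $(\log n)/k\to\vartheta\in(0,\infty)$, one-hop exposure and fixed $\lambda>0$. Let the logging and target policies be i.i.d. Bernoulli$(p)$ and Bernoulli$(q)$, with $0<p<1$. Under Assumption 2.1,*
$$R_n\to\min\{1,\ L\operatorname{dist}(q,\mathcal I)\},\qquad\mathcal I=\{x\in[0,1]:\mathrm{KL}(x\|p)\le\vartheta\}.$$

The limit does not depend on $\lambda$ or on the shape of the graph. Here the left side of (2) is zero. If $L\lambda\ge1$, the right side is at least $\min\{1,L|p-q|\}-o(1)$. Both inequalities in (2) can therefore be strict in the limit.

**Shared neighborhoods.** Without sparsity, the $1/n$ rule fails. Take the parameters and policies of Theorem 4.3, and let $k\sim\frac34\log_2n$. On a $k$-regular graph, Corollary 5.2 gives $R_n\to0$.

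Now form $\lfloor\sqrt n\rfloor$ disjoint sets of $k$ hubs, and join each remaining unit, a follower, to all the hubs of one set. Followers have the same exposure propensities as in the regular graph. But $\mathrm{KL}(0.95\|0.5)>\frac23\log2$, so Chernoff's bound and a union bound show that with probability $1-o(1)$ no follower's exposure exceeds $0.95$. The two functions equal to $\pm(e-0.95)_+$ for a follower with exposure $e$, and to zero on hubs, then produce the same data. Hence $\liminf R_n\ge1/20$.

## 6 Conclusion

In the absence of dominant hubs, the overlap supplied by one assignment is measured by an optimal transport cost. This cost is the minimax error, and nonnegative weights attain it.

Our results identify the leading term only. The constant $K$ is large, so we do not obtain sharp rates when $r_n\to0$. Algorithm 1 has polynomial size but is not tuned for practice. An exact formula in the presence of dominant hubs, or under general dependent logging, remains open.

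# A Related Work

Three lines of work are closest to this paper.

**Smoothness and limited overlap.** The exposure mapping and the graph-augmented metric come from Wang et al. (2026), who build on Khan et al. (2024). Both papers define overlap by the support of the logging policy and estimate the resulting bounds. We study the minimax error for the policy value itself. Donoho (1994) and Armstrong & Kolesár (2021) develop minimax theory for convex classes with the design points held fixed. Without noise, that viewpoint gives the right side of (2).

**Minimax theory under interference.** Kandiros et al. (2026) bound the minimax risk when the design can be chosen. Karwa & Airoldi (2026) also treat fixed designs. They derive lower bounds from jointly missing potential outcomes, give conditions for Horvitz–Thompson to be rate optimal, and show that marginal propensities do not determine the risk. Theorem 3.2 shows that in our model a single jointly missing set gives an asymptotically exact lower bound, and its proof constructs that set.

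Delarue & Lobel (2026) compute limiting risks among static linear estimators on vertex-transitive graphs. Loomba & Eckles (2026) give sufficient conditions for off-policy consistency that require a growing effective sample size. These papers use different outcome classes from ours. For the Lipschitz class, our formula covers all estimators, gives matching bounds, and applies even when the effective sample size is bounded. The Kullback–Leibler threshold in Corollary 5.2 parallels that of Chatterjee & Diaconis (2018) for importance sampling.

**Selections, simulation and decorrelation.** Lemma 3.1 is an instance of duality for selections of a random set (Artstein, 1983; Galichon & Henry, 2011). Choosing weights by a semidefinite program over simulated samples follows Chen et al. (2020).

Theorem 3.3 appears to be new, but its proof draws on known ideas. Removing dependence at a cost proportional to entropy goes back to wringing (Ahlswede, 1982), and Eldan (2020) does this with a Brownian process. The use of hypercontractivity to handle coordinates of small influence is familiar from Benjamini et al. (1999). The device of freezing a coordinate at a barrier is borrowed from Lovett & Meka (2015).

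# B Proofs and Auxiliary Results

## B.1 Preliminaries

We use standard Itô calculus, the finite-dimensional minimax theorem and three classical facts.

**(F1) Kantorovich–Rubinstein and McShane.** On a finite pseudometric space, the optimal transport cost between $\nu$ and $\rho$ is the maximum of $\int f\,d(\nu-\rho)$ over $1$-Lipschitz $f$. Such a function extends to any larger pseudometric space with the same constant.

**(F2) Gaussian hypercontractivity** (Nelson, 1973). Let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $\rho\,\mathrm{Id}$. If $p\ge2$ and $\rho^2\le1/(p-1)$, then $\|\mathbb E[F(G')\mid G]\|_{L^p}\le\|F(G')\|_{L^2}$.

**(F3) Hypercontractivity for biased bits** (O'Donnell, 2014, Chapter 10). Under Assumption 2.2, let $\mathsf T$ be the Markov operator that resamples each bit independently with probability $a\in(0,1)$. There is $q=q(a,\kappa)\in(1,2)$ with $\|\mathsf TF\|_{L^2}\le\|F\|_{L^q}$ for all $F$.

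## B.2 Proof of Proposition 2.4

Take an optimal matching and replace $I$ by $0$ whenever $c(\zeta,Z_I(D))\ge1$. The cost does not increase. Let $U$ be the unit of $\zeta$, which is uniform. Now either $I=0$ or $L\lambda\,d_G(U,I)<1$.

In case 1 we have $I\in\{0,U\}$. Hence $\mathbb E\,b_{Ij}\le(1+\sum_ia_{ij})/n=o(1/\log n)$, uniformly in $j$.

In case 2, for every radius $S$ and every set $H$,
$$\sum_{j\in H}b_{Ij}\le\sum_{s>S}w_s+2\cdot\mathbf 1\{d_G(U,H)\le S+1/(L\lambda)\}.$$
The event on the right has probability $o(1)$, uniformly over $|H|\le\lceil\log n\rceil$. Let $n\to\infty$ and then $S\to\infty$.

In case 3, average the matching over the group. The cost is unchanged and $\mathbb E\,b_{Ij}$ no longer depends on $j$. By (1) it is at most $2/n$. ∎

## B.3 Proof of Lemma 3.1

Let $\mathcal P$ be the set of laws of $Z_I(D)$ over all joint laws of $(I,D)$ with $D\sim\pi_b$. It is a polytope of measures on a finite set. Gluing couplings and applying (F1) gives
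$$r_n=\min_{\rho\in\mathcal P}\max_{f\in\mathcal F}\int f\,d(\nu-\rho).$$
Exchange the minimum and the maximum. For fixed $f$, the integral $\int f\,d\rho$ is largest when $I$ maximizes $f(Z_i(D))$. ∎

## B.4 Proof of Theorem 3.3

Discard the deterministic bits, and let $d$ be the number remaining. Put
$$\eta=(\kappa\varepsilon/4)^2,\qquad\beta=\tfrac12\eta^{3(2+\eta)/\eta},\qquad K=\lceil\eta^{-4}\beta^{-1}\rceil,\qquad\tau=\eta^2/\log N.$$
Let $t_0=1-2\eta$ and $t_1=1-\eta$. Note that $\eta\le1/64$.

**Step 1: Reduction to one test pair.** Let $\mathcal C$ be the set of couplings of $(D',D)$ that have the required marginals and satisfy part 1 for some admissible $(y_j)$. It is a projection of a polytope, so it is compact and convex.

Given $\Gamma\in\mathcal C$, make $J$ and $D$ conditionally independent given $D'$, and define
$$A_\Gamma f=\mathbb E[f(J)\mid D]-\mathbb Ef(J).$$
This operator maps $L^2(J)$ to the mean-zero part of $L^2(D)$ and is affine in $\Gamma$. We must find $\Gamma$ with $\|A_\Gamma\|_{\rm op}\le\varepsilon$.

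The operator norm is the maximum of $\langle A_\Gamma,B\rangle$ over operators $B$ of nuclear norm at most one. By the singular value decomposition of $B$, each such functional has the form $\mathbb E\langle\phi(J),g(D)\rangle$, where $\phi$ and $g$ are vector valued and
$$\mathbb E|\phi(J)|^2\le1,\qquad\mathbb E|g(D)|^2\le1,\qquad\mathbb Eg(D)=0.$$
By the minimax theorem, it suffices to fix one such pair and find $\Gamma\in\mathcal C$ with
$$\mathbb E\langle\phi(J),g(D)\rangle\le\varepsilon.\tag{3}$$

**Step 2: Brownian representation.** Let $W$ and $\widetilde W$ be independent Brownian motions in $\mathbb R^d$. Let $z_j$ be the $p_j$-quantile of $N(0,1)$, put $\chi(x)_j=\mathbf 1\{x_j\le z_j\}$, and set $D=\chi(W_1)$. Itô's formula gives
$$g(D)=\int_0^1\Psi_t\,dW_t,\qquad\int_0^1\mathbb E\|\Psi_t\|_{\rm HS}^2\,dt\le1.$$
Here $\Psi_t$ is the Jacobian of $x\mapsto\mathbb E[g(D)\mid W_t=x]$ evaluated at $W_t$. It is a martingale on $[0,1)$.

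Let $e_j$ be the coordinate vectors and put $v_j=\mathbb E|\Psi_{t_1}e_j|^2$. Since $\mathbb E\|\Psi_t\|_{\rm HS}^2$ is nondecreasing,
$$\sum_jv_j\le1/\eta.\tag{4}$$
For $t\le t_0$ we have $|\Psi_te_j|\le\mathbb E\big[|\Psi_{t_1}e_j|\mid W_t\big]$ and $t/t_1\le1/(1+\eta)$. So (F2) gives
$$\big\||\Psi_te_j|\big\|_{L^{2+\eta}}^2\le v_j\qquad(t\le t_0).\tag{5}$$
Call $j$ *heavy* if $v_j>\beta\eta\tau$, and *light* otherwise. By (4), at most $K\log N$ coordinates are heavy.

**Step 3: Construction of the coupling.** Define $W'_0=0$ and
$$dW_t'=(\mathrm{Id}-\Pi_t)\,dW_t+\Pi_t\,d\widetilde W_t,$$
where the orthogonal projection $\Pi_t$ is chosen as follows.

For $t\le t_0$, let $F_t$ be the set of light coordinates for which $|W_j-W_j'|$ has reached $\sqrt\eta$ by time $t$. We call them frozen. Let $\Psi_t^\circ$ be $\Psi_t$ with its frozen columns set to zero. Let $\Pi_t$ project onto the eigenspaces of $(\Psi_t^\circ)^\top\Psi_t^\circ$ with eigenvalue greater than $\tau$. For $t>t_0$, put $\Pi_t=\mathrm{Id}$.

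The set $F_t$ changes at most $d$ times. Between changes, $\Pi_t$ is a Borel function of $(t,W_t)$. Hence $W'$ is well defined by finitely many stochastic integrals. By Lévy's characterization it is a Brownian motion.

Put $D'=\chi(W_1')$. Draw $J$ from its conditional law given $D'$, using fresh randomness.

Once $j$ is frozen we have $\Pi_te_j=0$, so $W_j-W_j'$ stays constant until time $t_0$. Thus, for light $j$,
$$|W_{t_0,j}-W_{t_0,j}'|\le\sqrt\eta,\quad\text{with equality if }j\in F_{t_0}.\tag{6}$$
Also $\tau\Pi_t\preceq(\Psi_t^\circ)^\top\Psi_t^\circ$, so $(\Pi_t)_{jj}\le|\Psi_te_j|^2/\tau$ for $t\le t_0$. For light $j$, Itô's isometry gives
$$\eta\,\mathbb P(j\in F_{t_0})\le2\int_0^{t_0}\mathbb E(\Pi_t)_{jj}\,dt\le2v_j/\tau\le2\beta\eta.\tag{7}$$

**Step 4: Light bits rarely change.** Put $\alpha_j=W_{1,j}-W_{t_0,j}$ and $\alpha_j'=W_{1,j}'-W_{t_0,j}'$. By (6), a light coordinate can have $D_j\ne D_j'$ only on the event
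$$\mathcal A_j=\big\{|W_{t_0,j}'-z_j|\le\sqrt\eta+|\alpha_j|+|\alpha_j'|\big\}.$$
The $3d$ variables $W_{t_0,j}',\alpha_j,\alpha_j'$ are independent. Both $\mathcal A_j$ and $D_j'$ depend only on the $j$th triple, and the density of $W_{t_0,j}'$ is at most $1/2$. Therefore
$$\mathbb P(D_j\ne D_j'\mid D')\le\mathbb P(\mathcal A_j\mid D_j')\le\frac{\mathbb P(\mathcal A_j)}\kappa\le\frac{(1+2\sqrt2)\sqrt\eta}\kappa\le\varepsilon.$$
So the coupling lies in $\mathcal C$, with $y_j=\mathbf 1\{j\text{ is heavy}\}$.

**Step 5: The correlation is small.** Write $g(D)=M_1+M_2+M_3$, where
$$M_1=\int_0^{t_0}\Psi_t^\circ\Pi_t\,dW_t+\int_{t_0}^1\Psi_t\Pi_t\,dW_t,$$
$$M_2=\int_0^{t_0}\Psi_t^\circ(\mathrm{Id}-\Pi_t)\,dW_t,\qquad M_3=\int_0^{t_0}(\Psi_t-\Psi_t^\circ)\,dW_t.$$

The variable $\mathbb E[\phi(J)\mid D']$ is a constant plus a stochastic integral against $W'$. That integral has zero covariation with $M_1$, because $(\mathrm{Id}-\Pi_t)\Pi_t=0$. Given $D'$, the label $J$ is independent of the Brownian paths. Hence $\mathbb E\langle\phi(J),M_1\rangle=0$.

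For a fixed unit vector $a$, the martingale ending at $\langle a,M_2\rangle$ has quadratic variation at most $\tau$. It is therefore sub-Gaussian, and $\mathbb E\exp(\langle a,M_2\rangle^2/(4\tau))\le\sqrt2$. The vector $\phi(J)$ has at most $N$ possible directions. Jensen's inequality, applied to the maximum over these directions, gives
$$\mathbb E\max_a\langle a,M_2\rangle^2\le4\tau\log(\sqrt2N)\le6\eta^2.$$
By Cauchy–Schwarz, $\mathbb E\langle\phi(J),M_2\rangle\le\sqrt6\,\eta$.

Finally, Itô's isometry and Hölder's inequality, together with (4), (5) and (7), give
$$\mathbb E|M_3|^2=\sum_j\int_0^{t_0}\mathbb E\big[|\Psi_te_j|^2\mathbf 1\{j\in F_t\}\big]dt\le\sum_jv_j(2\beta)^{\eta/(2+\eta)}\le\eta^2.$$
So $\mathbb E\langle\phi(J),M_3\rangle\le\eta$. The three terms total at most $(\sqrt6+1)\eta\le\varepsilon$, which proves (3). ∎

## B.5 Proofs of Theorems 4.1 and 3.2

**Step 1: Decorrelate the matching.** Write the given matching as $(\zeta,I,D')$. The label $J=([\zeta],[Z_I(D')])$ takes at most $n^6$ values and determines $I$. Generate $D$ by Theorem 3.3, conditionally independently of $(\zeta,I)$ given $D'$.

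Since $y_j\le1$ and $\sum_jy_j\le6K\lceil\log n\rceil$, we have $\sum_jy_j\mathbb E\,b_{Ij}\le6Kh$. By (1),
$$\mathbb E\,c\big(Z_I(D),[Z_I(D')]\big)\le\frac Ln+L\sum_j(\varepsilon+y_j)\,\mathbb E\,b_{Ij}\le u.\tag{8}$$

**Step 2: Upper bound.** Put $\omega_i(D)=\mathbb P(I=i\mid D)$ and $\bar V(\mu)=\mathbb E\mu([Z_I(D')])$. The cost of the original matching gives $|\bar V(\mu)-V(\mu)|\le r_n+\Delta+L/n$.

Let
$$g_\mu=\sum_{i=0}^n\omega_i(D)\mu(Z_i(D))=\mathbb E[\mu(Z_I(D))\mid D].$$
By (8) and $c\le2$, this is within $\sqrt{2u}$ in $L^2$ of $\mathbb E[\mu([Z_I(D')])\mid D]$. The latter has mean $\bar V(\mu)$ and, by Theorem 3.3, variance at most $\varepsilon^2$. Hence
$$\|g_\mu-\bar V(\mu)\|_{L^2}\le\delta.\tag{9}$$

For $i\ge1$, put $\rho_i=\mathbb P(I=i)$, so that $\rho_i\le\mathbb E\,b_{Ii}\le h$. Applying Theorem 3.3 to $\mathbf 1\{I=i\}$ gives
$$\sum_{i\ge1}\mathbb E\,\omega_i(D)^2\le\sum_{i\ge1}(\rho_i^2+\varepsilon^2\rho_i)\le h+\varepsilon^2.\tag{10}$$
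So $\|\sum_i\omega_i(D)\xi_i\|_{L^2}\le\sigma\sqrt{h+\varepsilon^2}$. This proves part 1 of Theorem 4.1.

**Step 3: Lower bound.** Let $f^*$ attain the maximum in Lemma 3.1, and put $M=\max_{0\le i\le n}f^*(Z_i(D))\ge0$. Then $\mathbb EM=V(f^*)-r_n$, so
$$\bar V(f^*)\ge\mathbb EM-\Delta-L/n.$$
The weights form a probability vector, so $M\ge g_{f^*}$. By (9),
$$\mathbb E(M-\mathbb EM)_+=\mathbb E(\mathbb EM-M)_+\le\mathbb E(\mathbb EM-g_{f^*})_+\le\Delta+L/n+\delta.$$
Put $f=(f^*-\mathbb EM-s)_+$. Then $f\in\mathcal F$ and $V(f)\ge r_n-s$. It vanishes at every observed state unless $M>\mathbb EM+s$. Markov's inequality proves part 2.

**Step 4: Passage to the limit.** Under Assumption 2.3 we have $\Delta\to0$ and $h\to0$. Let $\varepsilon\to0$ slowly enough that $Kh\to0$, and take $s=(\Delta+L/n+\delta)^{1/2}$. This gives parts 1 and 2 of Theorem 3.2. Part 1 implies $R_n\le r_n+o(1)$.

On the event that $f_n$ vanishes on the sample, the functions $\pm f_n$ produce the same data. On that event, the two squared errors of any estimator average to at least $V(f_n)^2$. Therefore $R_n^2\ge(1-o(1))V(f_n)^2$, and $R_n\ge r_n-o(1)$. ∎

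## B.6 Proof of Theorem 4.2

**Step 1: The program.** Let $A$ have columns $(\nu^\ell-\bar\nu)/\sqrt Q$, so that $\widehat C=AA^\top$. By Schur complements, $s_1\le y$ exactly when some diagonal $\Lambda'$ satisfies
$$\operatorname{tr}\Lambda'\le y,\qquad\begin{pmatrix}\Lambda'&A\\A^\top&y\,\mathrm{Id}\end{pmatrix}\succeq0.$$
The matrix $A$ and the $B^\ell$ are affine in the variables, and $s_2$ is a Euclidean norm. So the problem is a semidefinite program of polynomial size.

**Step 2: Coverage.** The error of the center of the interval is
$$\Big[\sum_i\omega_i^{\ell^*}\mu(Z_i(D))-\int\mu\,d\nu^{\ell^*}\Big]+\int\mu\,d(\bar\nu-\nu)+\Big[\int\mu\,d(\nu^{\ell^*}-\bar\nu)+\sum_{i\ge1}\omega_i^{\ell^*}\xi_i\Big].$$
The first two terms are at most $B^{\ell^*}$ and $L/n$ in absolute value.

Given the list, $\ell^*$ is uniform. Viewing $\mu$ as a vector on the grid, we have $\mu^\top\widehat C\mu\le s_1^2$ because $|\mu|\le1$. So the third term has conditional $L^2$ norm at most $s_1+\sigma s_2$. Markov's inequality gives coverage at least $1-\alpha$.

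**Step 3: Length.** The expected half-length is $L/n$ plus the expected optimal value. To bound that value, let $\gamma^\ell$ be the law of $([\zeta],I)$ given $D=x^\ell$ in Section B.5. By (8) and (10),
$$\mathbb EB^\ell\le r_n+\Delta+2L/n+u,\qquad\mathbb Es_2^2\le h+\varepsilon^2.$$
Theorem 3.3 gives $\mathbb E\widehat C\preceq\varepsilon^2\operatorname{diag}(\bar\nu)$. The summands of $\widehat C$ are i.i.d. with Hilbert–Schmidt norm at most $2$. Taking
$$\Lambda=\varepsilon^2\operatorname{diag}(\bar\nu)+\|\widehat C-\mathbb E\widehat C\|_{\rm HS}\,\mathrm{Id}$$
shows that $\mathbb Es_1^2\le\varepsilon^2+2N_0/\sqrt Q$. With $\varepsilon$ chosen as in Section B.5, every term other than $r_n$ tends to zero. ∎

## B.7 Proof of Theorem 4.3

**Step 1: A cheap matching.** Call a follower complete if it and all its hubs are treated. With probability $1-o(1)$, at least $m/3$ hubs are treated. At least $m/3$ followers then have all their hubs treated, so a complete follower exists with probability $1-o(1)$.

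Let $I$ be uniform among the complete followers, and let $I=0$ if there are none. By symmetry, $I$ is uniform over all followers given $I\ne0$. Followers make up a fraction $1-o(1)$ of the units. So the law of $Z_I(D)$ is within $o(1)$ of $\nu$ in total variation, which gives a matching of cost $o(1)$.

In this matching, $\mathbb E\,b_{Ij}\le(k/m)(1/k)$ for a hub and $\mathbb E\,b_{Ij}\le1/\binom mk$ for a follower. If $k=o(m)$, then $\log n=o(m)$. Assumption 2.3 then holds, and Theorem 3.2 gives $R_n\to0$.

**Step 2: Two priors.** Suppose instead that $k\ge c_0m$ along a subsequence, with $c_0>0$. For $\theta\in\mathbb R^m$ and a follower $i$, put $\psi_i(\theta)=k^{-1/2}\sum_{j\in\mathcal N_1(i)}\theta_j$. For $s\in\{0,1\}$, define
$$\mu_{s,\theta}\big(i,(x,e)\big)=\tanh(\psi_i(\theta)+se)$$
on followers, and set $\mu_{s,\theta}=0$ on hubs. States of distinct units are at distance at least $2$, so $\mu_{s,\theta}\in\mathcal F$.

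Let $D_{\rm hub}$ be the vector of hub treatments. Then
$$\psi_i(\theta+D_{\rm hub}/\sqrt k)=\psi_i(\theta)+E_i(D),\qquad|D_{\rm hub}/\sqrt k|\le c_0^{-1/2}.$$
Given $D$, use a maximal coupling to draw standard Gaussian vectors $\theta^0,\theta^1$ such that the event
$$\mathcal E=\{\theta^0=\theta^1+D_{\rm hub}/\sqrt k\}$$
has probability at least $c_1=2\Phi(-1/(2\sqrt{c_0}))$, where $\Phi$ is the normal distribution function. Each $\theta^s$ on its own is independent of $D$. So $\mu^s=\mu_{s,\theta^s}$ defines a prior on $\mathcal F$.

**Step 3: Same data, different values.** Use the same noise under both priors. On $\mathcal E$ the data coincide, while
$$V(\mu^1)-V(\mu^0)=\frac1n\sum_{i\text{ follower}}\big[\tanh(\psi_i(\theta^1)+1)-\tanh(\psi_i(\theta^1)+E_i(D))\big].$$
Every summand is nonnegative.

Choose $a$ with $\mathbb P(|N(0,1)|>a)\le c_1/4$. For large $m$ we also have $\mathbb P(E_i(D)>3/4)\le e^{-k/8}\le c_1/4$. When $|\psi_i(\theta^1)|\le a$ and $E_i(D)\le3/4$, the summand is at least $\frac14\operatorname{sech}^2(a+1)$. Adding the mean absolute errors of any estimator under the two priors gives
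$$2R_n\ge\mathbb E\big[(V(\mu^1)-V(\mu^0))\mathbf 1_{\mathcal E}\big]\ge(1-o(1))\,\frac{c_1}8\operatorname{sech}^2(a+1).$$
So $R_n$ does not tend to zero. ∎

## B.8 Proofs of Proposition 5.1 and Corollary 5.2

By Proposition 2.4 and Theorem 3.2, it suffices to bound $r_n$. Write $P_i(t,\varepsilon)=\mathbb P(\|T_i(D)-t\|_1\le\varepsilon)$.

**Step 1: Widening a window improves the exponent.** Let $\mathcal A$ and $\mathcal A'$ be the events defining $P_i(t,\varepsilon)$ and $P_i(t,2\varepsilon)$. Resample each bit with probability $\varepsilon/4$. By Markov's inequality, $T_i$ moves by at most $\varepsilon$ with probability at least $1/2$, whatever the starting assignment. By (F3),
$$\tfrac12\mathbb P(\mathcal A)\le\mathbb E[\mathbf 1_{\mathcal A'}\,\mathsf T\mathbf 1_{\mathcal A}]\le\mathbb P(\mathcal A)^{1/q}\,\mathbb P(\mathcal A')^{1/2}.$$
So, for some $\beta_\varepsilon\in(0,1)$ depending only on $\varepsilon$ and $\kappa$,
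$$P_i(t,2\varepsilon)\ge\tfrac14P_i(t,\varepsilon)^{1-\beta_\varepsilon}.\tag{11}$$

**Step 2: Lower bound.** If $(i,t)\notin O_\varepsilon$, then (11) applied with $\varepsilon/2$ gives $P_i(t,\varepsilon/2)=o(1/n)$, uniformly. Partition the exposure space into $O(1/\varepsilon)$ cells of diameter at most $\varepsilon/2$. A union bound over units and cells shows that all observed states lie in $O_\varepsilon$ with probability $1-o(1)$. Every matching therefore costs at least $\varrho_n(\varepsilon)-o(1)$.

**Step 3: Upper bound.** Fix $f\in\mathcal F$, and let $\zeta^*$ be a nearest point to $\zeta$ in the closed set $O_\varepsilon$. Put $a=\mathbb Ef(\zeta^*)$, so that $a\ge V(f)-\varrho_n(\varepsilon)$. By Lemma 3.1 it suffices to show, uniformly in $f$, that
$$\mathbb E\max_{0\le i\le n}f(Z_i(D))\ge a-(1+4L)\varepsilon-o(1).\tag{12}$$
The maximum is nonnegative, so we may assume $a>\varepsilon$. Since $f\le1$, the event $f(\zeta^*)\ge a-\varepsilon$ then has probability at least $\varepsilon$, and it excludes $\zeta^*=\partial$.

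When $\zeta^*\ne\partial$, its unit is within graph distance $1/(L\lambda)$ of the uniform unit of $\zeta$. So each unit carries probability at most $n^{-1+o(1)}$. It follows that $n^{1-o(1)}$ distinct units $i$ have a state $(i,t_i)\in O_\varepsilon$ with $f(i,t_i)\ge a-\varepsilon$.

Fix $S$ with $\sum_{s>S}w_s\le\varepsilon$, and let $T_i^{(S)}$ be the exposure truncated at $S$ hops. Greedily keep $n^{1-o(1)}$ of these units at pairwise distance greater than $2S$. For the kept units, the events $\|T_i^{(S)}(D)-t_i\|_1\le3\varepsilon$ are independent. By (11), each has probability at least $\frac14n^{-1+\beta_\varepsilon}$.

With probability $1-o(1)$, one of these events occurs. For that unit, $\|T_i(D)-t_i\|_1\le4\varepsilon$, so $f(Z_i(D))\ge a-(1+4L)\varepsilon$. This proves (12) and the proposition.

**Step 4: Regular graphs.** Stirling's formula gives
$$\mathbb P(\mathrm{Bin}(k,p)=l)=\exp\{-k\,\mathrm{KL}(l/k\,\|\,p)+O(\log k)\}.$$
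Hence, for large $n$, the set $O_\varepsilon$ contains every state whose continuous exposure lies in $\mathcal I$. It contains none whose exposure is farther than $2\varepsilon$ from $\mathcal I$. Under the target policy, the exposure tends to $q$ in probability. Thus $\varrho_n(\varepsilon)$ is within $2L\varepsilon+o(1)$ of $\min\{1,L\operatorname{dist}(q,\mathcal I)\}$. Letting $\varepsilon\to0$ proves the corollary. ∎
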